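# SELECTION FROM COUNTEREXAMPLES: THE TOP HALF OF A RANKING CANNOT BE FOUND IN LINEARLY MANY PROPOSALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner wants the first $t$ items of an unknown ranking of $n$ items. It proposes a set of $t$ items, and a truthful adversarial oracle either confirms the set or names an excluded item that ranks ahead of an included one. For sorting, counterexamples are known to match comparisons up to a constant factor. We show that this fails for selection. The top half can be found with $O(n)$ comparisons, but it takes
$$\Omega(n\log\log n)$$
proposals, in expectation, even for a randomised learner. For each fixed $0<\alpha<1/2$, the bound persists if the learner may propose sets of any size between $\alpha n$ and $(1-\alpha)n$ and need only reach one with fewer than $\delta n^2$ counterexamples, where $\delta=\delta(\alpha)>0$. Some restriction on sizes is necessary, since $2n-2$ proposals of unrestricted size suffice to sort. We also find the top $t$ items with $O(n\log 2t)$ proposals. For the top half, the gap between $n\log\log n$ and $n\log n$ remains open.

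## 1. Introduction

**The game.** In the ranking game of Alon, Moran and Moran [1], a learner proposes a linear order and is shown a pair that the order gets wrong. Often only a shortlist is wanted, and the order within it is immaterial. The corresponding game is the following.

> **Selection from counterexamples.** A ranking of $n$ items is hidden, and $1\le t<n$ is given. In each round:
> (1) The learner proposes a set $I$ of $t$ items.
> (2) If $I$ consists of the first $t$ items, the oracle says so and the game ends. Otherwise the oracle names, at its own choice, items $p\notin I$ and $v\in I$ such that $p$ ranks ahead of $v$.

Equivalently, the learner seeks the heaviest $t$-set under unknown distinct weights, and each failed attempt is answered with an improving exchange. Let $M(n,t)$ be the least worst-case number of proposals of a deterministic learner, the final one included. The oracle never lies in this paper, and logarithms are to base 2.

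**What this paper does.** The ranking game takes $\Theta(n\log n)$ rounds, as sorting does [1]. Its exact values, determined in [2] for $n\le7$, equal the sorting numbers for $3\le n\le6$ and are smaller at $n=7$. This suggests that a counterexample to a proposed answer may always be worth about as much as a chosen comparison. Selection is the natural test, because there comparisons do much better than sorting: $O(n)$ of them suffice for every $t$, by the theorem of Blum, Floyd, Pratt, Rivest and Tarjan [3]. We prove that this theorem has no counterpart for counterexamples.

| Task | Comparisons | Proposals |
|---|---|---|
| Whole ranking | $\Theta(n\log n)$ | $\Theta(n\log n)$ [1] |
| Top $t$ | $\Theta(n)$ | $O(n\log 2t)$ |
| Top half | $\Theta(n)$ | $\Omega(n\log\log n)$ |

Counting possible answers cannot give the last entry, since the top half is described by $n$ bits. Our oracle instead makes the learner solve many selection problems on the same items.

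The items are grouped at the points of a high-dimensional product space, and each group is shifted by a sum of hidden random offsets, one per coordinate. Concentration of measure forces a balanced proposal, unless it is trivially refutable, to cut through most groups. The oracle discloses the offsets one coordinate at a time, and only after the learner has paid for its current cut. Within a typical group the cut therefore moves like a random walk. The walk has about $\log n/\log\log n$ steps, and following it costs the learner $\Omega(\log\log n)$ rounds per item.

**Earlier work.** The game belongs to the trial-and-error framework of Bei, Chen and Zhang [4], in which a proposed solution is answered with a violated constraint. It is also close to the decision trees with hypotheses of [5], which [2] identifies with the ranking game. The difference is that our hypotheses specify only the comparisons on which the answer depends. We know of no earlier superlinear lower bound for the selection game.

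Several ingredients have precedents.

- Keeping each item at a node of a tree of intervals is an adversary technique of Brodal, Chaudhuri and Radhakrishnan [6].
- The logarithmic cost of many order queries on one unsorted set is the theme of deferred data structuring [7].
- Answering bisections with crossing pairs resembles the cut-matching game [8], for which Orecchia, Schulman, Vazirani and Vishnoi [9] proved a lower bound using a hypercube.
- Our upper bound combines the centroid learner of [1] with a form of the hook-length inequality for linear extensions [10].

**Results.**

- *The lower bound* (Section 6). Theorem 6.1 gives the $\Omega(n\log\log n)$ bound for randomised learners, balanced proposals of varying size, and approximate answers. Corollary 6.2 applies it to $M(n,t)$ and to division into equal tiers.
- *Upper bounds* (Section 3). Theorem 3.3 gives $M(n,t)\le n+1.52\,n\log 2t$. Proposition 3.1 shows that proposals of unrestricted size sort in linearly many rounds.
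- *Method* (Sections 4 and 5). We construct the random ranking and its oracle, and then analyse the walk.

Section 7 lists what remains open. No proof uses a computer.

## 2. Preliminaries

A *counterexample* to a set $I$ is a pair $(p,v)$ with $p\notin I$, $v\in I$ and $p$ ahead of $v$ in the hidden ranking. A set has no counterexample exactly when it is an initial segment. It is *$\alpha$-balanced* if $\alpha n\le|I|\le(1-\alpha)n$.

For a poset $P$ on a set $V$, the order polytope is
$$\mathcal O(P)=\{x\in[0,1]^V: x_p\le x_v\text{ whenever }p\le_P v\}.$$
Write $\operatorname{vol}P$ for its volume, which is $1$ for an antichain and for the empty poset. Write ${\downarrow}v=\{p:p\le_Pv\}$.

Besides the inequalities of Chebyshev and Chernoff and the central limit theorem, we use three published facts.

- *Grünbaum's theorem* [11]. A closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume.
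- *The Efron–Stein inequality* [12, Chapter 3]. Let $Y$ be a function of $m$ independent random variables, and suppose that changing one variable changes $Y$ by at most $\lambda$. Then $\operatorname{Var}Y\le m\lambda^2/2$.
- *The bounded differences inequality* [12, Chapter 6]. Under the same hypothesis, $\Pr(Y\le\mathbb EY-s)\le\exp(-2s^2/(m\lambda^2))$ for $s\ge0$.

## 3. Two upper bounds

The first observation shows that any superlinear lower bound must use the sizes of the proposals.

**Proposition 3.1.** *Suppose the learner may propose sets of any size, and the oracle confirms each initial segment without ending the game. Then $2n-2$ proposals determine the whole ranking.*

*Proof.* Keep a sorted initial segment $S$, initially empty, and a stack of other items, each ahead of those beneath it. If the stack is empty, push any item outside $S$. Propose $S\cup\{v\}$, where $v$ is on top.

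If the proposal is confirmed, pop $v$ and append it to $S$. Otherwise the counterexample has the form $(p,v)$, because $S$ is an initial segment. Since $p$ is ahead of $v$, it is not on the stack. Push it.

No item is pushed twice and the first push is free, so there are at most $n-1$ counterexamples. After $n-1$ confirmations the ranking is known. □

We return to proposals of size $t$.

**Lemma 3.2.** *If $v$ is maximal in $P$, then $\operatorname{vol}(P-v)\le|{\downarrow}v|\cdot\operatorname{vol}P$.*

*Proof.* Let $D={\downarrow}v\setminus\{v\}$ and $0<s\le1$. Since $D$ is a down-set, multiplying the coordinates in $D$ by $s$ maps $\mathcal O(P-v)$ into the section $x_v=s$ of $\mathcal O(P)$. That section thus has volume at least $s^{|D|}\operatorname{vol}(P-v)$. Integrate over $s$. □

**Theorem 3.3.** *For $1\le t<n$, $M(n,t)\le n+1.52\,n\log 2t$.*

*Proof.* The learner keeps a set $V$ containing the first $t$ items, and a poset $P$ on $V$ that is consistent with the ranking and satisfies $|{\downarrow}v|\le t$ for all $v$. It starts with the antichain on all items. It proposes the $t$ items of $V$ whose coordinates in the centroid of $\mathcal O(P)$ are smallest. Suppose the answer is $(p,v)$.

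If $p\notin V$, then $p$ is not among the first $t$ items. Neither is $v$, nor anything above $v$ in $P$. Delete all of these from $V$. There are at most $n-t$ rounds of this kind.

If $p\in V$, add the relation $p<v$ and close transitively. The centroid satisfied $x_v\le x_p$, so by Grünbaum's theorem the volume is multiplied by at most $1-1/e$. Every set ${\downarrow}w$ now has at most $2t$ elements. Delete all $w$ with $|{\downarrow}w|>t$. None of them is among the first $t$ items.

In both cases the deleted items form an up-set, so they can be removed one maximal element at a time. When the game ends, remove the remaining items in the same way. By Lemma 3.2, each of the $n$ removals multiplies the volume by at most $2t$. The volume starts and ends at $1$, so the number $R$ of rounds of the second kind satisfies
$$1\le(1-1/e)^R(2t)^n.$$
Hence $R\le1.52\,n\log2t$, and there are at most $(n-t)+R+1$ proposals. □

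## 4. A random ranking and its oracle

Fix $0<\alpha<1/2$. From here on "balanced" means $\alpha$-balanced, and $n$ is sufficiently large in terms of $\alpha$. For an integer $K$ put
$$b=3^{K+1},\qquad a=12b,\qquad d=b^4,\qquad q=d^4,\qquad C=\lceil3/\alpha\rceil,\qquad W=Ca\sqrt d.$$
Choose the largest $K$ with $q^{2d}\le\sqrt n$. Then
$$\log n=\Theta(d\log d),\qquad K=(1+o(1))\frac{\log\log n}{\log81},\qquad W=o(d).\tag{1}$$

**Sites and cells.** A *site* is a point $A\in[q]^{2d}$. Two sites are *neighbours* if they differ in one coordinate. Split the integers in $[-W,W)$ into $2W/b=24C\sqrt d$ consecutive *blocks* of length $b$.

A *cell* is a block, or one of the three consecutive thirds of a cell of length at least 9. The shortest cells have length 3 and arise after $K$ subdivisions. The *gate* of the cell $\{l,\dots,l+3r-1\}$ is
$$\{l+r,\dots,l+2r-2\},$$
its middle third without the last point. A cell of length 3 has an empty gate. In any longer cell the gate contains at least $2/9$ of the points.

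**The ranking.** Each site carries two kinds of items, each with a *height*.

- There is one *mark* at every half-integer height between $-3da$ and $3da$.
- For every block there are $\mu$ *plain items*, whose heights are independent and uniform in that block.

Take $\mu$ as large as the total of $n$ items allows. The items left over are placed last in the ranking. There are at most $\sqrt n$ sites, so all but $o(n)$ items are plain, and $\mu\ge n^{2/5}$.

For $1\le j\le2d$ and $s\in[q]$, let the *offset* $o_j(s)$ be uniform in $\{0,\dots,a-1\}$, independently of everything else. Put
$$S_j(A)=\sum_{i\le j}o_i(A_i).$$
The *score* of an item at $A$ is its height plus $S_{2d}(A)$. Items are ranked by increasing score, with ties broken by label. The construction is known to the learner. Only the offsets and the heights of plain items are hidden.

**The record.** The oracle keeps a *record*, which consists of a stage number $j$, the offsets $o_1,\dots,o_j$, and, for each plain item, a cell containing its height. Initially $j=0$ and the cells are the blocks.

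A counterexample $(p,v)$ is *certain* if $p$ has strictly smaller score than $v$ for every choice of heights and offsets compatible with the record. A balanced proposal without such a counterexample has a rigid shape.

**Lemma 4.1.** *Suppose that, at stage $j$, a balanced set $I$ has no certain counterexample. Then $I$ and the record determine an integer-valued function $z$ on the sites with the following properties.*

(i) *At every site $A$, the mark of height $z(A)-\frac12$ belongs to $I$ and the mark of height $z(A)+\frac32$ does not. Both marks exist.*

(ii) *We have $z(A)=c(A_{j+1},\dots,A_{2d})-S_j(A)$, where $c$ takes integer values in $[-3da,4da]$.*

(iii) *At least $7/8$ of the sites satisfy $z(A)\in[-W,W)$.*

*Proof.* The order of the marks at one site is certain. So there is an integer $x(A)\in[-3da,3da]$ such that the marks of $A$ in $I$ are those below $x(A)$.

Let $A$ and $B$ be neighbours, and suppose $x(B)\ge x(A)+a+1$. The mark $x(A)+\frac12$ of $A$ is excluded, and the mark $x(B)-\frac12$ of $B$ is included. Since $|S_{2d}(A)-S_{2d}(B)|\le a-1$ for all offsets, these marks form a certain counterexample. Hence
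$$|x(A)-x(B)|\le a\quad\text{for neighbours }A,B.\tag{2}$$

Let $f(A)$ be $(x(A)+W)/(2W)$, truncated to $[0,1]$. Comparison with the marks next to $x(A)$ shows that the plain items of $A$ in blocks wholly below $x(A)$ are in $I$, and those in blocks wholly above it are not. So the fraction of the plain items of $A$ that lie in $I$ is within $b/(2W)=o(1)$ of $f(A)$. As $I$ is balanced, the mean of $f$ over the sites lies in $[3\alpha/4,\,1-3\alpha/4]$.

By (2) and the Efron–Stein inequality,
$$\operatorname{Var}f\le d\Big(\frac a{2W}\Big)^2=\frac1{4C^2}.$$
By Chebyshev's inequality, $f$ is within $\alpha/2$ of its mean on all but a fraction $1/(\alpha C)^2\le1/9$ of the sites. On those sites $|x|\le(1-\alpha/2)W$. Any two sites are joined by at most $2d$ steps between neighbours, so (2) gives $|x|\le W+2da\le3da-2$ everywhere.

Now let $A$ and $B$ agree in all coordinates after the $j$th. Then $S_{2d}(A)-S_{2d}(B)=S_j(A)-S_j(B)$, which the record determines. If $x(B)+S_j(B)\ge x(A)+S_j(A)+2$, the same two marks as before form a certain counterexample. Thus $x+S_j$ varies by at most 1 among sites with given $A_{j+1},\dots,A_{2d}$.

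Let $c$ be its minimum over these sites, and define $z$ by (ii). Then $x(A)\in\{z(A),z(A)+1\}$, and all three assertions follow. □

**The oracle.** Given a balanced proposal $I$, the oracle repeats the following steps until it has answered.

1. If there is a certain counterexample, return the first one in a fixed enumeration of pairs.
2. Otherwise take $z$ from Lemma 4.1. Suppose some plain item, at a site $A$, has $z(A)$ in the gate of its recorded cell. Then *inspect* the first such item: replace its cell by the third that contains its height. Go to step 1.
3. Otherwise *close* stage $j$ and set $z_j=z$. If $j<d$, add $o_{j+1}$ to the record, advance to stage $j+1$, and go to step 1. If $j=d$, *retire*.

In the round in which it retires, and afterwards, the oracle answers truthfully by any fixed rule. Before that, every answer is a true counterexample. Several stages may close in one round. The offsets $o_{d+1},\dots,o_{2d}$ are not consulted before retirement.

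Fix a deterministic learner whose proposals are balanced, and let $T$ be the round of retirement. We shall bound $\mathbb E\min(T,n^2)$. This quantity is unchanged if the learner is modified after round $n^2$. From then on, let it propose a balanced initial segment of some ranking consistent with all previous answers. Each further counterexample is a new pair, so we may assume that $T$ is always finite.

Let $N$ be the total number of inspections. Then $N\le Kn\le n^2$.

**Lemma 4.2.** $\mathbb E\min(T,n^2)\ge\mathbb EN/3$.

*Proof.* Call an inspection *successful* if it finds an excluded item in the lowest third of its cell, or an included item in the highest third.

Until retirement, the proposals and the choice of inspected items depend only on what has entered the record. Given this history, the height being inspected is uniform in its recorded cell. Each inspection therefore succeeds with conditional probability $1/3$, and the expected number of successes is $\mathbb EN/3$.

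Since $z(A)$ lies in the gate, the lowest third consists of heights at most $z(A)-1$, and the highest third of heights at least $z(A)+2$. By Lemma 4.1(i), a success creates a certain counterexample and ends the round. So the number of successes is at most $\min(T,N)\le\min(T,n^2)$. □

## 5. The walk of the cut

We now show that $\mathbb EN=\Omega(Kn)$. Throughout this section $A$ is a uniformly random site, independent of the ranking. Let $\mathcal F_i$ denote the information consisting of all heights and of $o_1,\dots,o_i$. It determines the functions $z_0,\dots,z_i$.

By Lemma 4.1(ii), the sequence $z_1(A),\dots,z_d(A)$ is a random walk plus shifts chosen by the learner. The learner may choose each shift after seeing the new offsets, but one shift must serve many sites. The first lemma says that this freedom is of almost no use.

**Lemma 5.1.** *Let $0\le i<j\le d$, and let $X$ be a sum of $j-i$ fresh independent uniform variables on $\{0,\dots,a-1\}$. Let $g(B,y)\in[-1,1]$ be a function of a site and an integer, determined by $\mathcal F_i$. Suppose that $\mathbb E_X\,g(B,w-X)\le\beta$ always holds, for all sites $B$ and integers $w$. Then*
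$$\mathbb E\,g(A,z_j(A))\le\beta+1/d.$$

*Proof.* Condition on $\mathcal F_i$ and on $A_{j+1},\dots,A_{2d}$. For an integer $c$, let $G_c$ be the average of $g(B,c-S_j(B))$ over the sites $B$ with these last coordinates. The hypothesis gives $\mathbb EG_c\le\beta$.

Partition these sites into orbits under adding 1 modulo $q$ to coordinates $i+1,\dots,j$ simultaneously. The $q$ sites of an orbit use disjoint sets of offsets from $o_{i+1},\dots,o_j$. Their terms are therefore independent, and their average has variance at most $1/q$. Since $G_c$ is an average of orbit averages, $\operatorname{Var}G_c\le1/q$ as well.

By Lemma 4.1(ii), the average of $g(B,z_j(B))$ equals $G_c$ for one of at most $8da$ fixed values of $c$. Over those values,
$$\mathbb E\max_cG_c\le\beta+\Big(\sum_c\operatorname{Var}G_c\Big)^{1/2}\le\beta+\sqrt{8da/q}\le\beta+1/d.\qquad\square$$

For each site define partitions $\Pi_0,\dots,\Pi_d$ of $[-W,W)$ into cells. The parts of $\Pi_0$ are the blocks. Stage $j\ge1$ is a *hit* if $z_j(A)$ lies in the gate of a part of $\Pi_{j-1}$. In that case $\Pi_j$ is obtained by splitting this part into thirds. Otherwise $\Pi_j=\Pi_{j-1}$. Each hit adds two parts, so a site has at most $W$ hits.

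These partitions describe work that the learner has paid for.

**Lemma 5.2.** *When stage $j$ closes, the recorded cell of every plain item at $A$ is contained in a part of $\Pi_j$.*

*Proof.* The claim holds for $j=0$. Suppose stage $j$ splits the part $Z$, and consider an item with height in $Z$. By induction its recorded cell lies in $Z$. It cannot equal $Z$, for then step 2 would apply and the stage would not close. So it lies in a third of $Z$. □

Call a block *finished* in a partition if at least half of its points lie in parts of length 3. A finished block stays finished. In an unfinished block, the gates of the parts cover at least $\frac12\cdot\frac29=\frac19$ of the points.

**Lemma 5.3.** *The expected number of $j\in\{1,\dots,d\}$ for which $z_j(A)$ lies in a block finished in $\Pi_d$ is at least $3d/4$.*

*Proof.* At each site, let $U_j$ be the union of the unfinished blocks of $\Pi_{j-1}$, and let $\Gamma_j$ be the union of the gates of its parts. Both are determined by $\mathcal F_{j-1}$.

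Let $J$ be an interval of $a=12b$ integers. At most $b$ of its points lie in blocks that it covers only in part. Hence
$$|U_j\cap J|\le9|\Gamma_j\cap J|+b.$$
Apply Lemma 5.1 with $i=j-1$, $g=\frac19\mathbf 1_{U_j}-\mathbf 1_{\Gamma_j}$ and $\beta=1/108$. It gives
$$\Pr(z_j(A)\in U_j)\le9\Pr(j\text{ is a hit})+\frac1{12}+\frac9d.$$
The sum over $j$ is at most $9W+d/12+9$, which is at most $d/8$ by (1). By Lemma 4.1(iii), the expected number of stages with $z_j(A)\notin[-W,W)$ is also at most $d/8$. At every other stage $z_j(A)$ lies in a finished block. □

So the walk spends most of its time in finished blocks. It remains to see that it cannot do this in a small set of blocks.

**Lemma 5.4.** *Let $F(A)$ be the number of blocks finished in $\Pi_d$ at $A$. Then $\mathbb EF(A)\ge\sqrt d/11$.*

*Proof.* A uniform variable on $\{0,\dots,a-1\}$ is $a/2$ times a fair bit, plus an independent remainder. Consider a sum of $r$ such variables, and condition on the remainders. Since $b<a/2$, at most one value of the sum of the bits puts the total in a given interval of $b$ integers. That event therefore has probability at most $2^{-r}\binom r{\lfloor r/2\rfloor}\le r^{-1/2}$.

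For $1\le i<j\le d$, apply Lemma 5.1 with $g(B,y)$ the indicator that $y$ and $z_i(B)$ lie in a common block. We obtain
$$\Pr\big(z_i(A),z_j(A)\text{ lie in a common block}\big)\le(j-i)^{-1/2}+1/d.$$

For a block $Z$, let $L_Z$ count the $j\in\{1,\dots,d\}$ with $z_j(A)\in Z$. Summing over pairs of stages gives
$$\mathbb E\sum_ZL_Z^2\le d+4d^{3/2}+d\le6d^{3/2}.$$
By Lemma 5.3 and the Cauchy–Schwarz inequality,
$$\frac{3d}4\le\mathbb E\sum_{Z\text{ finished}}L_Z\le\big(\mathbb EF(A)\big)^{1/2}\big(6d^{3/2}\big)^{1/2}.$$
Thus $\mathbb EF(A)\ge\frac3{32}\sqrt d\ge\sqrt d/11$. □

**Proposition 5.5.** $\displaystyle\mathbb E\min(T,n^2)\ge(1-o(1))\frac{Kn}{3168\,C}.$

*Proof.* By Chernoff's inequality and a union bound, with probability $1-o(1)$ every site has at least $\mu/(2b)$ plain items at every integer height in $[-W,W)$. On that event, a finished block contains at least $\mu/4$ items whose heights lie in parts of length 3. By Lemma 5.2, each of them has been inspected $K$ times.

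A site has $24C\sqrt d$ blocks, so by Lemma 5.4 the expected fraction of all blocks that are finished is at least $1/(264C)$. Discarding an event of probability $o(1)$ lowers this by $o(1)$. Since there are $(1-o(1))n$ plain items,
$$\mathbb EN\ge(1-o(1))\frac{Kn}{4\cdot264\,C}.$$
Now apply Lemma 4.2. □

## 6. The lower bound

**Theorem 6.1.** *For every $0<\alpha<1/2$ there is $\delta>0$ such that the following holds for all sufficiently large $n$. There are a random ranking of $n$ items and a truthful oracle against which every learner, deterministic or randomised, whose proposals are all $\alpha$-balanced makes in expectation at least*
$$10^{-5}\,\alpha\,n\log\log n$$
*proposals before its first proposal with fewer than $\delta n^2$ counterexamples.*

*Proof.* Use the ranking and oracle of Section 4. By conditioning on the learner's random choices, we may assume that it is deterministic. Then $T$ and the first $T$ proposals are determined by $\mathcal F_d$. We show that the unused offsets are very likely to make each of these proposals far from correct.

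Condition on $\mathcal F_d$ and fix a balanced set $I$. Call a pair $(p,v)$ of plain items, at sites $A$ and $B$, *typical* if $A$ and $B$ differ in each of the last $d$ coordinates and $|S_d(A)-S_d(B)|\le W$.

For independent uniform sites, the first condition fails with probability at most $d/q=o(1)$. The difference $S_d(A)-S_d(B)$ has mean zero and variance at most $da^2$, so the second condition fails with probability at most $1/C^2\le\alpha/18$. There are at least $\alpha n^2/2$ pairs with $p\notin I$ and $v\in I$. Hence at least $\alpha n^2/4$ of them are typical.

For a typical pair, the score of $p$ minus the score of $v$ is at most
$$3W+\sum_{j=d+1}^{2d}\big(o_j(A_j)-o_j(B_j)\big).$$
The summands are independent, bounded by $a$ in absolute value, with mean zero and variance $(a^2-1)/6$. By the central limit theorem, the probability that this expression is negative tends to $\Phi(-3\sqrt6\,C)$, where $\Phi$ is the standard normal distribution function. Put $\delta=\alpha\,\Phi(-3\sqrt6\,C)/16$. The number $Y$ of counterexamples to $I$ among plain items then satisfies $\mathbb EY\ge2\delta n^2$.

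The variable $Y$ is a function of the $dq$ unused offsets. Changing one offset moves at most $n/q$ items, and so changes $Y$ by at most $2n^2/q$. The bounded differences inequality and (1) give
$$\Pr(Y<\delta n^2\mid\mathcal F_d)\le\exp\Big(-\frac{\delta^2q}{2d}\Big)=\exp(-\delta^2d^3/2)=o(n^{-2}).$$

Consequently, whatever $\mathcal F_d$ may be, with conditional probability $1-o(1)$ each of the first $\min(T,n^2)$ proposals has at least $\delta n^2$ counterexamples. The expectation in the theorem is therefore at least $(1-o(1))\,\mathbb E\min(T,n^2)$. The result follows from Proposition 5.5 and (1), because $C\le4/\alpha$ and $3168\cdot4\cdot\log81<10^5$. □

We have made no attempt to optimise the constants.

**Corollary 6.2.** *The following bounds hold for deterministic learners in the worst case, and for randomised learners in expectation.*

(i) *For sufficiently large $t$ and all $n\ge2t$, selecting the first $t$ items takes $\Omega(t\log\log t)$ proposals. In particular, $M(n,\lfloor n/2\rfloor)=\Omega(n\log\log n)$.*

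(ii) *Let $2\le k\le n$. Suppose the learner must divide the ranking into $k$ consecutive tiers of prescribed sizes differing by at most one. It proposes such divisions, and is shown pairs that it has put in different tiers in the wrong order. This takes $\Omega(n\log\log n)$ proposals, uniformly in $k$.*

*Proof.* For (i), apply Theorem 6.1 with $\alpha=1/3$ to $2t$ of the items, and rank the others last. A proposal containing one of the others is answered with that item and the least-labelled omitted item among the $2t$. Such an answer reveals nothing about their ranking.

For (ii), the union of the first $\lfloor k/2\rfloor$ proposed tiers is $\frac15$-balanced, and any counterexample to it is a legal answer. □

Recursive selection finds $k$ equal tiers with $O(n\log k)$ comparisons. Counterexamples are thus asymptotically weaker than comparisons whenever $2\le k\le(\log n)^{o(1)}$, although the two have the same order at $k=n$.

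## 7. The frontier

**Question 7.1.** What is the order of $M(n,\lfloor n/2\rfloor)$?

We have shown only that it lies between $n\log\log n$ and $n\log n$. In our construction each stage uses up one coordinate of the product space, so there are fewer than $\log n$ stages. The cost we prove per item is logarithmic in their number. A stronger bound along these lines would have to force many more cuts through each site.

**Question 7.2.** For which $t=t(n)\le n/2$ is $M(n,t)=O(n)$?

This holds for bounded $t$ by Theorem 3.3. It fails when $t\log\log n/n\to\infty$ by Corollary 6.2.

**Question 7.3.** For fixed $\delta>0$, do $O(n\log\log n)$ proposals of size $\lfloor n/2\rfloor$ suffice to find a half with fewer than $\delta n^2$ counterexamples?

A positive answer would make Theorem 6.1 tight for approximate selection.

## References

[1] N. Alon, S. Moran and S. Moran, *Sorting from Counterexamples*, arXiv:2608.21579 (2026). The ranking game and the centroid learner adapted in Theorem 3.3.

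[2] Korea Superintelligence Labs, *Ranking from counterexamples: the exact query complexity for at most seven items, and the failure of the sorting pattern at seven*, preprint (2026). Its comparison of proposals with chosen comparisons is our starting point.

[3] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest and R. E. Tarjan, *Time bounds for selection*, J. Comput. System Sci. **7** (1973), 448–461.

[4] X. Bei, N. Chen and S. Zhang, *On the complexity of trial and error*, Proceedings of STOC 2013.

[5] M. Azad, I. Chikalov, S. Hussain and M. Moshkov, *Sorting by Decision Trees with Hypotheses (extended abstract)*, CS&P 2021, CEUR Workshop Proceedings **2951**, 126–130.

[6] G. S. Brodal, S. Chaudhuri and J. Radhakrishnan, *The randomized complexity of maintaining the minimum*, Nordic J. Comput. **3** (1996), 337–351.

[7] R. M. Karp, R. Motwani and P. Raghavan, *Deferred data structuring*, SIAM J. Comput. **17** (1988), 883–902.

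[8] R. Khandekar, S. Rao and U. Vazirani, *Graph partitioning using single commodity flows*, J. ACM **56** (2009).

[9] L. Orecchia, L. J. Schulman, U. V. Vazirani and N. K. Vishnoi, *On partitioning graphs via single commodity flows*, Proceedings of STOC 2008. References [4]–[9] are cited for context and ideas; no proof here depends on them.

[10] A. Björner and M. L. Wachs, *$q$-Hook length formulas for forests*, J. Combin. Theory Ser. A **52** (1989), 165–187. Lemma 3.2 is a one-step form of their inequality.

[11] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math. **10** (1960), 1257–1261.

[12] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.
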